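\documentclass[10pt]{article}
\usepackage[a4paper,centering,scale=0.75]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\LOCG}{LOCG}
\newcommand{\HH}{\mathrm H}
\newcommand{\T}{\mathrm T}
\newcommand{\cheb}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\vt}{\vartheta}
\allowdisplaybreaks

\title{Loss of Acceleration in the Extended Locally Optimal Conjugate Gradient Method for Computing Eigenvalues of Hermitian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

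\begin{abstract}
Near an eigenvector, the single-vector LOBPCG method behaves like the conjugate gradient method. Its extended variant, which searches a larger Krylov subspace together with the previous iterate, is expected to do at least as well. We prove that it can lose the acceleration altogether. For the five-point Laplacian on any sufficiently fine grid, there are starting vectors arbitrarily close to the lowest eigenvector from which the method of Krylov degree two has asymptotic convergence factor at least $1-c/\kappa$. Here $\kappa$ is the condition number of the eigenvalue problem and $c$ is an absolute constant. For every even degree $m_e$ the worst-case local rate is $1-\Theta(m_e^2/\kappa)$, the same order as without the previous iterate. The lower bound also holds for LGMRES on positive definite linear systems.
\end{abstract}

\smallskip
{\bf Keywords.} Extreme eigenvalue, convergence rate, LOBPCG, LGMRES, lower bound

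\smallskip
{\bf AMS subject classifications.} 65F15, 65F10

\section{Introduction}\label{sec:intro}
For a positive definite quadratic with condition number $\kappa$, the \emph{Steepest Descent} method (SD) has convergence factor $1-\Theta(1/\kappa)$. Adding the previous iterate to the search space turns it into the \emph{Conjugate Gradient} method (CG) \cite{HS}, with factor $1-\Theta(1/\sqrt\kappa)$.

The same device applies to a Hermitian matrix $A$ with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$, because $\lambda_1$ is the minimum of the Rayleigh quotient $\rho(x)=x^{\HH}Ax/x^{\HH}x$. The condition number is now
\[
\kappa=\frac{\lambda_n-\lambda_1}{\lambda_2-\lambda_1},
\]
and the result is the single-vector form of Knyazev's \emph{locally optimal block preconditioned conjugate gradient method} (LOBPCG) \cite{Kn}. The \emph{extended} method replaces the gradient by a Krylov subspace of degree $m_e$. This combination underlies the eigensolvers in \cite{QY,WXS}. For linear systems it is known as LGMRES \cite{BJM} or heavy ball GMRES \cite{ILZ}. In practice the previous iterate speeds up the restarted Krylov method considerably, and one hopes for the rate of the unrestarted method, which is $1-\Theta(m_e/\sqrt\kappa)$ per iteration. The lack of a theory for this acceleration is noted in \cite{QY} and recently in \cite{BP}.

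Two lines of work bear on the question. The first gives upper bounds. Golub and Ye \cite{GY} treated the method without the previous iterate. Ovtchinnikov \cite{Ov} quantified the gain from that iterate for $m_e=1$, Benner and Liang \cite{BL} did so for all $m_e$, and Shen and Liang \cite{SL} stated smaller factors. For large $\kappa$ all these factors have the form $1-\Theta(m_e^2/\kappa)$. The second line gives examples of slow convergence for $m_e=1$. Crowder and Wolfe \cite{CW} and Powell \cite{Po} showed that CG may converge only linearly after a wrong first direction. Kuruzov, Dorofeev and Gasnikov \cite{KDG} showed that locally optimal CG is not accelerated on general smooth strongly convex functions. These examples need a nonstandard start or a nonquadratic objective. For restarted CG without the previous iterate, the long-time behavior is studied in \cite{CST}.

In this paper we show that the Krylov extension by itself can destroy acceleration. This happens with the standard start, from arbitrarily accurate initial vectors, and even for an exactly quadratic objective. As a consequence, the order $1-\Theta(m_e^2/\kappa)$ of the existing bounds is sharp for every even $m_e$. Table~\ref{tab} summarizes the results.

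Section~\ref{sec:prelim} states the algorithm and the tools. Section~\ref{sec:main} treats degree two, larger degrees and linear systems, and Section~\ref{sec:concl} concludes. The technical proofs are in the appendices.

\section{Preliminary}\label{sec:prelim}
We work in exact arithmetic and without preconditioning. Let $u_1$ be a unit eigenvector for $\lambda_1$. Following \cite{SL}, $\LOCG(n_b,m_e,m_h)$ denotes the method with block size $n_b$, Krylov degree $m_e$ and $m_h$ previous iterates. We study Algorithm~\ref{alg} and write $\varepsilon_k=\rho(x_k)-\lambda_1$.

\begin{algorithm}[ht]
\caption{$\LOCG(1,m_e,1)$}\label{alg}
\begin{algorithmic}[1]
\State Choose $x_0\ne0$ and set $x_{-1}=0$;
\For{$k=0,1,\dots$}
\State Let $x_{k+1}$ minimize $\rho$ on $\spn\{x_k,Ax_k,\dots,A^{m_e}x_k,x_{k-1}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\centering
\begin{tabular}{|c|cc|cc|}
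\hline
$\LOCG$&\multicolumn{2}{c|}{existing upper bounds}&\multicolumn{2}{c|}{our lower bounds}\\
\hline
$(1,m_e,0)$&\cite{GY}&$1-\Theta(m_e^2/\kappa)$&---&\\
$(1,2,1)$&\cite{BL,SL}&$1-\Theta(1/\kappa)$&$1-c_0/\kappa$&Theorem~\ref{thm:two}\\
$(1,m_e,1)$, $m_e$ even&\cite{BL,SL}&$1-\Theta(m_e^2/\kappa)$&$1-c_0m_e^2/\kappa$&Theorem~\ref{thm:even}\\
\hline
\end{tabular}
\caption{Worst-case local convergence factors for $\kappa\gg m_e^2$}\label{tab}
\end{table}

Let $M$ be the restriction of $(A-\lambda_1I)/(\lambda_2-\lambda_1)$ to $u_1^\perp$. For $\tau>0$ and $e\perp u_1$,
\[
\rho(u_1+\sqrt\tau e)-\lambda_1=\tau(\lambda_2-\lambda_1)F_\tau(e),\qquad
F_\tau(e)=\frac{e^{\HH}Me}{1+\tau e^{\HH}e}.
\]
If $\rho(x_0)<\lambda_2$, we may scale the iterates as $x_k=u_1+\sqrt\tau e_k$. The algorithm becomes
\begin{equation}\label{eq:it}
e_{k+1}=\arg\min\bigl\{F_\tau(e):e\in e_k+\spn\{Me_k,\dots,M^{m_e}e_k,e_k-e_{k-1}\}\bigr\},\qquad e_{-1}=e_0.
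\end{equation}
This also makes sense for $\tau=0$, where the objective is quadratic.

\begin{lemma}\label{lem:cont}
For each $k$, the value $F_\tau(e_k)$ is continuous in $(\tau,e_0)$ at every point with $\tau=0$.
\end{lemma}
\begin{proof}
Let $\tau=0$ and $e_{k+1}\ne0$. The vectors $Me_k,\dots,M^{m_e}e_k$ are independent, since otherwise their span is invariant and contains $e_k$. For $k\ge1$ they are $M$-orthogonal to $e_{k-1}$, by the optimality of $e_k$. The nonzero vector $e_k-e_{k-1}$ is $M$-orthogonal to $e_k$, so it is not in their span. By induction, the search space and its minimizer therefore vary continuously until $e_{k+1}=0$. At that step, using the same coefficients for nearby $(\tau,e_0)$ gives a value near $0$, and later values are no larger.
\end{proof}

The next lemma lets us construct iterations by solving a three-term recurrence. Related identities between successive steps appear in \cite{Ov,BL,SL}.

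\begin{lemma}\label{lem:crit}
Let $\tau\ge0$ and let $M\succ\tau I$ be real symmetric. For $k\ge0$ let $y_k$ be real vectors, let $\beta_k,\nu_k>0$, and let $P_k(\lambda)=P_k(0)-\lambda R_k(\lambda)$ be real polynomials of degree at most $m_e$. Set $\beta_{-1}=0$ and $f_0=\nu_0=1$. Suppose that $t_k:=\beta_ky_k^{\T}M^{-1}y_{k+1}>0$, and define
\begin{equation}\label{eq:f}
f_{k+1}=\frac{t_k}{t_k+\nu_k}f_k,\qquad \delta_k=f_k-f_{k+1},\qquad W_k=I-\tau f_kM^{-1}.
\end{equation}
Suppose also that
\begin{subequations}\label{eq:sys}
\begin{align}
\beta_ky_{k+1}+\beta_{k-1}y_{k-1}&=P_k(M)y_k,\label{eq:rec}\\
y_{k+1}^{\T}W_{k+1}M^jy_k&=0\qquad(0\le j<m_e),\label{eq:orth}\\
y_k^{\T}W_kR_k(M)y_k&=\nu_k,\label{eq:norm}\\
\nu_k-\nu_{k-1}&=\tau(\delta_k\beta_ky_{k+1}-\delta_{k-1}\beta_{k-1}y_{k-1})^{\T}M^{-2}(y_k-\varpi_ky_{k-1})\qquad(k\ge1),\label{eq:nu}
\end{align}
\end{subequations}
where $\varpi_k=y_k^{\T}M^{-1}W_ky_k/y_k^{\T}M^{-1}W_ky_{k-1}$. Then \eqref{eq:it}, started from a suitable multiple of $M^{-1}y_0$, satisfies $F_\tau(e_k)=f_k$ for all $k$.
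\end{lemma}
\begin{proof}
For $x=(\pi,e)$ and $x'=(\pi',e')$ put $[x,x']_k=e^{\T}(M-\tau f_kI)e'-f_k\pi\pi'$. The matrix $\hat M=0\oplus M$ is symmetric for these forms. Let $x_k=(\pi_k,M^{-1}y_k)$ and $x_{-1}=0$. Here $\pi_0>0$ is chosen so that $[x_0,x_0]_0=0$, and the later $\pi_k$ so that $\beta_kx_{k+1}+\beta_{k-1}x_{k-1}=P_k(\hat M)x_k$.

We show by induction that $[x_k,x_k]_k=[x_k,x_{k-1}]_k=0$. Assume this up to $k$. By \eqref{eq:norm},
\[
\beta_k[x_k,x_{k+1}]_k=[x_k,P_k(\hat M)x_k]_k=-\nu_k .
\]
The left side is affine in the parameter $f_k$ of the form, and equals $t_k$ when that parameter is $0$. Hence \eqref{eq:f} gives $[x_k,x_{k+1}]_{k+1}=0$.

For $k\ge1$ the hypothesis gives $\pi_{k-1}\pi_k\ne0$ and $\varpi_k=\pi_k/\pi_{k-1}$, so $d=x_k-\varpi_kx_{k-1}$ has first coordinate $0$. By \eqref{eq:orth} and the last display, $[P_k(\hat M)x_k,d]_k=-\nu_k$ and $\beta_{k-1}[x_{k-1},d]_{k-1}=-\nu_{k-1}$. Therefore, by \eqref{eq:nu},
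\[
\beta_k[x_{k+1},d]_{k+1}=\nu_{k-1}-\nu_k+\tau(\delta_k\beta_kx_{k+1}-\delta_{k-1}\beta_{k-1}x_{k-1})^{\T}d=0 .
\]
With \eqref{eq:orth}, this shows that $[x_{k+1},\cdot]_{k+1}$ vanishes on $\spn\{x_k,\dots,\hat M^{m_e}x_k,x_{k-1}\}$. This space contains $x_{k+1}$, which completes the induction. The form is positive definite on vectors with first coordinate $0$. Hence $M^{-1}y_{k+1}/\pi_{k+1}$ is the unique minimizer in \eqref{eq:it}, with value $f_{k+1}$.
\end{proof}

By \eqref{eq:f}, convergence is slow when $t_k$ is large. The key to making it large is the following balance law.

\begin{lemma}\label{lem:bal}
Let \eqref{eq:sys} hold with $m_e=2$, $\tau=0$ and $M=\diag(\mu_j)$, where the $\mu_j$ are distinct. Let $p_k$ be the coefficient of $\lambda^2$ in $P_k$, and put
\begin{gather*}
\hat s_k=p_k\|y_k\|^2,\qquad h_k(j)=\beta_ky_k(j)y_{k+1}(j),\qquad
\Omega_k^{jl}=\beta_k\bigl(y_k(j)y_{k+1}(l)-y_k(l)y_{k+1}(j)\bigr),\\
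I_k(j)=\sum_{l\ne j}\frac{(\Omega_k^{jl})^2}{\mu_l-\mu_j}-(\nu_k-\hat s_k\mu_j)h_k(j).
\end{gather*}
Then $I_k(j)$ is unchanged if $\Omega_k,h_k$ are replaced by $\Omega_{k-1},h_{k-1}$. Moreover,
\begin{equation}\label{eq:bal}
I_{k+1}(j)-I_k(j)=(\hat s_{k+1}-\hat s_k)\mu_jh_k(j),\qquad
\sum_jI_k(j)=\sum_j\frac{I_k(j)}{\mu_j}=0 .
\end{equation}
\end{lemma}
\begin{proof}
Here $\nu_k=1$. Write $y=y_k$ and $\Delta h=h_k-h_{k-1}$. By \eqref{eq:rec}, $\Omega_k^{jl}-\Omega_{k-1}^{jl}=(P_k(\mu_l)-P_k(\mu_j))y(j)y(l)$. Multiplying by $\Omega_k^{jl}+\Omega_{k-1}^{jl}$ gives
\[
\sum_{l\ne j}\frac{(\Omega_k^{jl})^2-(\Omega_{k-1}^{jl})^2}{\mu_l-\mu_j}
=\sum_l\bigl(p_k\mu_j-R_k(\mu_l)\bigr)\bigl(y(j)^2\Delta h(l)-y(l)^2\Delta h(j)\bigr)
=(1-\hat s_k\mu_j)\Delta h(j),
\]
by \eqref{eq:orth} and \eqref{eq:norm}. This is the first assertion, and the formula for the increment follows from it. The two sums vanish at $k=0$ because $\beta_{-1}=0$. Their increments vanish by \eqref{eq:orth}.
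\end{proof}

\begin{remark}
The $I_k(j)$ are modeled on the first integrals of discrete Neumann systems \cite{MV,Ra}. For $m_e=1$ the same calculation has $\hat s_k=0$, so they vanish forever. For $m_e=2$ they can drift.
\end{remark}

\section{Main results}\label{sec:main}
All results rest on one construction. Throughout, $c_0,\eta_0>0$ and $\kappa_0>\max\{2,c_0\}$ are absolute constants.

\subsection{The simplest case $\LOCG(1,2,1)$}

\begin{theorem}\label{thm:two}
Suppose that $\kappa\ge\kappa_0$, that $2\lambda_2-\lambda_1$ is an eigenvalue of $A$, and that every subinterval of $[\lambda_1,\lambda_n]$ of length $\eta_0(\lambda_n-\lambda_1)$ contains an eigenvalue. Then every neighborhood of $u_1$ contains a vector $x_0$ for which $\LOCG(1,2,1)$ satisfies
\[
\varepsilon_{k+1}\ge\Bigl(1-\frac{c_0}{\kappa}\Bigr)\varepsilon_k>0\qquad\text{for all sufficiently large }k .
\]
More precisely, for every sufficiently small $\tau\ge0$ there is an $e_0$ with $F_\tau(e_0)=1$ for which the values $F_\tau(e_k)$ in \eqref{eq:it} satisfy this inequality.
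\end{theorem}

\begin{example}[Laplacian]
The five-point Laplacian on an $N\times N$ grid has the eigenvalues
\[
4-2\cos\frac{i\pi}{N+1}-2\cos\frac{j\pi}{N+1},\qquad 1\le i,j\le N.
\]
The pairs $(1,1)$, $(1,2)$ and $(2,2)$ give $\lambda_1$, $\lambda_2$ and $2\lambda_2-\lambda_1$. The gaps in the spectrum are $O(1/N)$, and $\kappa\asymp N^2$. So Theorem~\ref{thm:two} applies for all large $N$. The convergence factor is then $1-O(N^{-2})$, whereas the CG bound is $1-\Theta(N^{-1})$.
\end{example}

We describe the mechanism here and defer the proof to Appendix~\ref{sec:proofs}. We construct a solution of \eqref{eq:sys} in which $y_k$ has three significant entries. Two belong to the eigenvalues $\mu_1=1$ and $\mu_2=2$ of $M$, and form a vector $z_k\in\mathbb R^2$. The third belongs to an eigenvalue $\mu_{i_k}$ of order $\kappa$. The sequence $(i_k)$ can be prescribed almost freely, and is encoded in the small entries of $y_0$. Put
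\begin{equation}\label{eq:KE}
K_k=-I_k(1)-I_k(2),\qquad E_k=-I_k(1)-\tfrac12I_k(2),\qquad
\bar\mu_k=\frac{h_k(1)+2h_k(2)}{h_k(1)+h_k(2)} .
\end{equation}
Among the other $I_k(j)$ only $I_k(i_k)$ is significant. Thus \eqref{eq:bal} gives $E_k\approx K_k/\mu_{i_k}$ and
\[
\log\frac{K_{k+1}}{K_k}\approx\bar\mu_k\Bigl(\frac1{\mu_{i_{k+1}}}-\frac1{\mu_{i_k}}\Bigr).
\]
The vector $z_k$ rotates, so $\bar\mu_k$ oscillates. Choosing $i_k$ in phase with this oscillation increases $K_k$ on every turn, until it has order $\kappa$. A second correction to $i_k$ keeps $\hat s_kK_k$ away from zero. This keeps the construction nondegenerate and ensures $t_k\asymp K_k$.

The localized form of $y_k$ is an anti-integrable limit in the sense of Aubry and Abramovici \cite{AA}. The idea of driving a slow variable by the choice of a symbol sequence is borrowed from work on energy growth in Hamiltonian systems \cite{GT}.

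\subsection{Larger Krylov subspace: $\LOCG(1,m_e,1)$}
Define the local rate by
\[
\mathcal R_{m_e}(A)=\limsup_{k\to\infty}\Bigl(\limsup_{x_0\to u_1,\ \varepsilon_0>0}\frac{\varepsilon_k}{\varepsilon_0}\Bigr)^{1/k}.
\]
Any estimate $\varepsilon_k\le Cq^k\varepsilon_0$ valid near $u_1$ has $q\ge\mathcal R_{m_e}(A)$, even if $C$ and the neighborhood depend on $A$.

\begin{theorem}\label{thm:even}
For every $A$ we have $\mathcal R_1(A)=0$. If $m_e$ is even and $\kappa\ge\kappa_0m_e^2$, then
\[
1-\frac{c_0m_e^2}{\kappa}\le\sup_A\mathcal R_{m_e}(A)\le1-\frac{m_e^2}{\kappa},
\]
where $A$ ranges over the Hermitian matrices with condition number $\kappa$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cont} and compactness, the inner limit superior equals the maximum of $F_0(e_k)/F_0(e_0)$ for \eqref{eq:it} with $\tau=0$. For $m_e=1$ that iteration is CG, which terminates. For general $m_e$, comparison with the Chebyshev polynomial $\cheb_{m_e}$ bounds the factor of each step by
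\[
\cheb_{m_e}\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)^{-2}\le\Bigl(1+\frac{2m_e^2}{\kappa}\Bigr)^{-2}\le1-\frac{m_e^2}{\kappa}.
\]

For the lower bound we use a polynomial mapping, as in \cite{GV}. Let $m_e=2r$ and $\kappa'=\kappa/(2r^2)$. The proof of Theorem~\ref{thm:two} provides a solution of \eqref{eq:sys} of degree two with $\tau=0$, $M=\diag(\mu_j)$, $1\le\mu_j\le\kappa'$, and $f_{k+1}\ge(1-c_0/\kappa')f_k$ for large $k$.

Put $Q(\lambda)=\kappa'(1-\cheb_r(1-\lambda))$. For $1\le\mu\le\kappa'$, the equation $Q(\lambda)=\mu$ has $r$ distinct roots in $(0,2)$. They are at least $1/(r^2\kappa')$, because $Q(\lambda)\le r^2\kappa'\lambda$ on $[0,2]$. Since $Q(0)=0$, their reciprocals sum to $Q'(0)/\mu$. By Newton's identities, their power sums of order less than $r$ do not depend on $\mu$. Dividing by $Q$, we see that the sum over these roots of any polynomial of degree less than $2r$ is affine in $\mu$.

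Let $\tilde M$ be the diagonal matrix of all roots of the equations $Q(\lambda)=\mu_j$. Give $\tilde y_k$ the entry $y_k(j)/\sqrt{Q'(0)}$ at each root belonging to $\mu_j$. Take $\tilde P_k=P_k\circ Q$, so that $\tilde R_k(\lambda)=R_k(Q(\lambda))Q(\lambda)/\lambda$. The facts above show that \eqref{eq:sys} holds in degree $2r$, with the same $\beta_k$ and $t_k$, and hence the same $f_k$. The condition number of $\tilde M$ is at most $\kappa$, and one unused eigenvalue makes it equal to $\kappa$. Now apply Lemma~\ref{lem:crit} and take $A=0\oplus\tilde M$.
\end{proof}

\subsection{Linear systems}
For $Mx=b$, a cycle of LGMRES$(m_e,1)$ minimizes the residual norm over
\[
x_k+\spn\{r_k,\dots,M^{m_e-1}r_k,x_k-x_{k-1}\},\qquad r_k=b-Mx_k .
\]
We take $x_{-1}=x_0$, so the first cycle is GMRES$(m_e)$. For positive definite $M$, the substitution $r_k=M^{1/2}e_k$ turns this into \eqref{eq:it} with $\tau=0$ and $F_0(e_k)=\|r_k\|^2$. So the method terminates when $m_e=1$, while the matrix $\tilde M$ in the last proof gives the following.

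\begin{theorem}
Let $m_e$ be even and $\kappa\ge\kappa_0m_e^2$. There is a symmetric positive definite system with condition number $\kappa$ on which LGMRES$(m_e,1)$, started from $x_0=0$, satisfies
\[
\|r_{k+1}\|^2\ge\Bigl(1-\frac{c_0m_e^2}{\kappa}\Bigr)\|r_k\|^2>0\qquad\text{for all sufficiently large }k .
\]
\end{theorem}

\section{Concluding remarks}\label{sec:concl}
A larger search space improves a single step of a locally optimal method, but it can make the whole iteration much slower. For even $m_e$, local estimates of the linear rate of $\LOCG(1,m_e,1)$ can be improved only in the constant multiplying $m_e^2/\kappa$.

These are worst-case asymptotic statements. The starting vectors are specially constructed, the constants are large, and the slow phase begins only when the error is already very small. The results therefore do not conflict with the good performance seen at practical tolerances. We have not treated odd $m_e\ge3$, several previous iterates, blocks, or random starting vectors.

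\appendix
\section{A planar recurrence}\label{sec:planar}
This appendix studies the recurrence that governs $z_k$ to leading order. Let $D=\diag(1,2)$. For $z,z'\in\mathbb R^2$ write $z\wedge z'=\det[z,z']$, and let $z^\perp$ be $z$ rotated by a right angle. To $Z=(z,z',s)$ we attach
\begin{gather*}
B=I-sD,\qquad N=B-zz^{\T}-z'z'^{\T},\qquad g=z^{\T}z',\qquad \Pi=g\,z^{\T}Nz',\\
X=\Pi/g^2,\qquad \bar\mu=z^{\T}Dz'/g,\qquad \Gamma=s\bar\mu-X .
\end{gather*}
With $w=\|z\|^2$ and $w'=\|z'\|^2$, the definitions give
\begin{equation}\label{eq:X}
X=1-s\bar\mu-w-w'.
\end{equation}
Put $\Pi_*=10^{-3}$ and
\[
\cX=\{Z:\ s\ge0,\ g\ge0,\ N\succeq0,\ \Pi=g^2\det N\ge\Pi_*\}.
\]
This set is compact. On it, $g>0$, $N\succ0$ and $\Pi\le1$.

\begin{lemma}\label{lem:inv}
The recurrence
\begin{equation}\label{eq:planar}
g_kz_{k+1}+g_{k-1}z_{k-1}=(B-\|z_k\|^2I)z_k,\qquad g_k=z_k^{\T}z_{k+1}>0,
\end{equation}
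defines a map $(z_{k-1},z_k,s)\mapsto(z_k,z_{k+1},s)$ that is smooth near $\cX$, preserves $\Pi$, and maps $\cX$ into itself. On $\cX$ we have $z^{\T}D^{-1}z'>0$.
\end{lemma}
\begin{proof}
The recurrence says that $g_kz_{k+1}=N_{k-1}z_k$ and $g_k^2=z_k^{\T}N_{k-1}z_k$. Thus $N_{k-1}-z_{k+1}z_{k+1}^{\T}$ annihilates $z_k$, that is,
\begin{equation}\label{eq:split}
B=z_{k-1}z_{k-1}^{\T}+z_kz_k^{\T}+z_{k+1}z_{k+1}^{\T}+\varkappa_kz_k^\perp z_k^{\perp\T}
\end{equation}
for a scalar $\varkappa_k$. Hence $\det N_{k-1}=\varkappa_kg_k^2$ and $\det N_k=\varkappa_kg_{k-1}^2$. So $\varkappa_k>0$, $N_k\succ0$, and $g^2\det N$ is preserved. Also $N_kz_k=g_{k-1}z_{k-1}$, so both values of $\Pi$ equal $g_{k-1}g_kz_{k-1}^{\T}z_{k+1}$.

On $\cX$ we have $X=\det N$. If $s=0$, then \eqref{eq:X} forces $z\wedge z'=0$, and the last claim is clear. If $s>0$, then \eqref{eq:X} gives $s(3-\bar\mu)=\det(I-N)>0$, and $z^{\T}D^{-1}z'=g(3-\bar\mu)/2$.
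\end{proof}

\begin{lemma}\label{lem:var}
If $\Gamma$ is constant along a forward orbit in $\cX$, then $s=0$ and $\Pi=1/27$. Consequently, for every compact $\mathcal Y\subset\cX$ that contains no point with $s=0$ and $\Pi=1/27$, there are $T,c>0$ such that $\sum_{k=1}^T(\Gamma_k-\Gamma_{k-1})^2\ge c$ for all orbits starting in $\mathcal Y$.
\end{lemma}
\begin{proof}
The second statement follows from the first by compactness. Suppose that $\Gamma$ is constant. If $s=0$, all $z_k$ are parallel and $g_k^2=w_kw_{k+1}$ is constant. Then \eqref{eq:planar} reads $w_{k-1}+w_k+w_{k+1}=1$, so $w_k=1/3$ and $\Pi=1/27$.

Now let $s>0$. We derive a contradiction. The vectors $z_{k-1}$ and $z_{k+1}$ are not orthogonal, since $\Pi>0$. They are not parallel either. Indeed, $\varkappa_k=z_{k-1}^{\T}z_{k+1}/(g_{k-1}g_k)$ would then satisfy $\varkappa_kw_k\ge1$, contradicting \eqref{eq:split} and $B\prec I$.

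Put $\gamma=1-\Gamma$, $S=B-\gamma I$, $\sigma=\tr B-\gamma$ and $\omega=\det S$. Then $\adj S=\sigma I-B$, $\adj B=\sigma I-S$ and $\det B=\omega+\gamma\sigma$. By \eqref{eq:X},
\begin{equation}\label{eq:bond}
w_k+w_{k+1}+2X_k=\gamma,\qquad z_k^{\T}Sz_{k+1}=-g_kX_k .
\end{equation}
If $X_{k-1}=X_k$, then $g_{k-1}=g_k$, and the nonzero vector $z_{k+1}-z_{k-1}$ is orthogonal to $z_k$ and $Sz_k$. So $z_k$ lies on a coordinate axis. This cannot happen at both $k$ and $k+2$, because $z_k$ and $z_{k+2}$ are neither parallel nor orthogonal. We show that it does happen.

Let $p_k=\sigma-w_k$ and $q_k=\omega+z_k^{\T}Sz_k$ for $k\ge1$. Multiplying \eqref{eq:planar} by $z_k^{\T}S$ gives
\[
p_kq_k=c:=\omega\sigma-2\Pi .
\]
Drop the index $k$ and write a prime for $k+1$. Expanding $X=\det N$ and using \eqref{eq:bond} gives
\[
(z\wedge z')^2=(1-2\sigma)X+\omega-q-q'.
\]
Insert this into the $2\times2$ identities
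\begin{align*}
(z\wedge z')^2\det S&=(z^{\T}Sz)(z'^{\T}Sz')-(z^{\T}Sz')^2,\\
(z\wedge z')^2\tr S&=w'z^{\T}Sz+wz'^{\T}Sz'-2gz^{\T}Sz'.
\end{align*}
The result is
\begin{equation}\label{eq:qq}
qq'=c'X,\qquad 2(q+q')=c/X+2\omega+(\gamma-\sigma)(1-2\sigma),\qquad c':=\Pi+(1-2\sigma)\omega .
\end{equation}

\emph{Case $c\ne0$.} Then $c'\ne0$ and $pp'X=c^2/c'$. By \eqref{eq:bond}, both $X_{k-1}$ and $X_k$ solve
\[
p_kX(\sigma-\gamma+w_k+2X)=c^2/c'.
\]
If they differ, their sum is $(\gamma-\sigma-w_k)/2$. Then \eqref{eq:bond} gives $w_{k-1}+w_k+w_{k+1}=\tr B$, contradicting \eqref{eq:split}. So $X_{k-1}=X_k$ for all $k\ge2$.

\emph{Case $c=0$.} By \eqref{eq:qq}, $q_k$ has period two. Suppose it vanishes identically. Then $c=c'=0$ gives $\sigma=2/3$ and $\omega=3\Pi>0$, and \eqref{eq:qq} gives $\tr S=-6\det S$. Thus $S\prec0$ and $\tr S^{-1}=-6$. This is impossible, because $S=\sigma I-\adj B\succ-\frac13I$. Hence $q_k\ne0$, and so $w_k=\sigma$, for all $k$ of one parity. By \eqref{eq:bond}, $X_{k-1}=X_k$ for all $k\ge2$ of the other parity.
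\end{proof}

\section{Proofs}\label{sec:proofs}
We need one elementary fact about recurrences that depend weakly on their future.

\begin{lemma}\label{lem:future}
Let $L\ge1$ and $0\le\epsilon\le(4L)^{-2}$. Consider
\[
U_k=\Phi_k(U_{k-2},U_{k-1};U_{k+1},U_{k+2})\quad(k\ge1),\qquad U_{-1}=U_0=0,
\]
in $\mathbb R^d$ with maximum norms. Suppose each $\Phi_k$ is bounded by $L$, is $L$-Lipschitz in the first pair of arguments, and is $\epsilon$-Lipschitz in the second pair. Then a solution exists. If two such systems have the same $\Phi_k$ for $k\le n$, then any solutions $U,U'$ of them satisfy $\|U_k-U_k'\|\le32L^3\epsilon$ for $k\le n$.
\end{lemma}
\begin{proof}
Existence follows from the Schauder--Tychonoff fixed point theorem on a product of closed balls. The number $\Delta=\max_{k\le n}(2L)^{n-k}\|U_k-U_k'\|$ satisfies $\Delta\le\Delta/2+4L^2\epsilon(\Delta+2L)$, which gives the bound.
\end{proof}

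\begin{proof}[Proof of Theorem~\ref{thm:two}]
We choose small absolute constants $a,s_*,\eta,\vt$, in this order, with $1/\eta$ an integer. Then we take $\kappa_0$ large. Finally $\tau\le\vt$ is taken small, depending on $\kappa$. Constants in bounds that contain $\vt$ or $\vt_k$ may depend on $\eta$; all other implied constants are absolute. We write $o(1)$ for quantities that tend to $0$ with $\vt$, uniformly in $k$ and in the later choices.

Take $\eta_0=\eta/50$. By hypothesis, $M$ has the eigenvalues $\mu_1=1$, $\mu_2=2$ and
\[
\mu_j=\kappa l_j,\qquad |l_j^{-1}-1-(j-2)\eta|\le\eta/4,\qquad j\in\mathcal J=\{3,\dots,1+4/\eta\}.
\]
Restricting to the span of corresponding eigenvectors, we may assume $M=\diag(\mu_j)$. The numbers $l_j$ range over a compact set on which they are distinct, and all estimates are uniform on that set. An \emph{itinerary} is a sequence $i_0,i_1,\dots$ in $\mathcal J$ such that $i_0=i_2$ and any five consecutive terms of $i_1,i_2,\dots$ are distinct.

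\medskip\noindent\emph{Step 1: rescaling the equations.}
Given an itinerary, we introduce unknowns $s_k>0$ and put
\[
\vt_k=\frac1{\kappa s_k}=\vt b_k,\qquad r_k=\sqrt{s_{k+1}/s_k}.
\]
We look for a solution of \eqref{eq:sys} whose first two entries form $z_k\in\mathbb R^2$, and for which
\begin{gather*}
y_k(j)=\sqrt{l_j/\vt_k}\,\zeta_k(j),\qquad \zeta_k(i_k)=1,\qquad \zeta_k(j)=\vt_k\xi_k(j)\quad(j\in\mathcal J,\ j\ne i_k),\\
\beta_k=\frac{\hat g_k}{r_ks_k},\qquad
P_k(\lambda)=\Bigl(\frac{\alpha_k}{s_k}-\lambda\Bigr)\Bigl(1-\frac{(1-\vt_k^2d_k)\lambda}{\kappa l_{i_k}}\Bigr).
\end{gather*}
Entry $j\in\mathcal J$ of \eqref{eq:rec} becomes $\hat g_k\zeta_{k+1}(j)+\hat g_{k-1}\zeta_{k-1}(j)=s_kP_k(\kappa l_j)\zeta_k(j)$, where $\hat g_{-1}=0$. Substitution turns \eqref{eq:f} and \eqref{eq:sys} into
\begin{subequations}\label{eq:resc}
\begin{gather}
r_k^{-1}\hat g_kz_{k+1}+r_{k-1}\hat g_{k-1}z_{k-1}\doteq(\alpha_kI-s_kD)z_k,\label{eq:low}\\
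l_j(l_j/l_{i_k}-1)\xi_k(j)\doteq\hat g_k\mathbf 1_{j=i_{k+1}}+\hat g_{k-1}\mathbf 1_{j=i_{k-1}}\qquad(j\ne i_k),\label{eq:tail}\\
-l_{i_k}d_k\doteq r_k^{-2}\hat g_k\xi_{k+1}(i_k)+r_{k-1}^2\hat g_{k-1}\xi_{k-1}(i_k),\\
r_k^{-1}l_{i_k}\xi_{k+1}(i_k)+r_kl_{i_{k+1}}\xi_k(i_{k+1})\doteq-z_k^{\T}z_{k+1},\label{eq:o0}\\
r_k^{-1}l_{i_k}^2\xi_{k+1}(i_k)+r_kl_{i_{k+1}}^2\xi_k(i_{k+1})\doteq0,\label{eq:o1}\\
\|z_k\|^2+\alpha_k\doteq\nu_k,\qquad \nu_k\doteq\nu_{k-1},\qquad f_{k+1}\doteq\frac{f_kT_k}{T_k+s_k\nu_k},\\
s_{k+1}=r_k^2s_k,\qquad b_{k+1}=r_k^{-2}b_k .
\end{gather}
\end{subequations}
Here $T_k:=r_k^{-1}\hat g_kz_k^{\T}D^{-1}z_{k+1}\doteq s_kt_k$. The sign $\doteq$ means equality up to a term $\vt G+\tau H$, where $G,H$ are smooth in the unknowns and in $\vt,\tau$, also at $s_k=0$ and $b_k=0$. To see this, replace $\kappa^{-1}$ by $\vt b_ks_k$, and use $\delta_k\beta_k=f_{k+1}\nu_k/y_k^{\T}M^{-1}y_{k+1}$ in \eqref{eq:nu}. Up to $O(\vt)$ terms, the only denominators are $r_k$, $r_{k-1}$, $T_k+s_k\nu_k$ and $z_k^{\T}D^{-1}z_{k\pm1}$. They are positive in the region used below.

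The parameter $\kappa$ now enters only through the initial data, which we take to be
\[
z_0=(1,1)^{\T}/\sqrt3,\qquad s_0=1/5,\qquad b_0=5/(\vt\kappa),\qquad f_0=\nu_0=1 .
\]

\medskip\noindent\emph{Step 2: solving for a given itinerary.}
Let block $U_k$ consist of
\[
\nu_k,\ \alpha_k,\ \hat g_k,\ r_k,\ d_k,\ z_{k+1},\ s_{k+1},\ b_{k+1},\ f_{k+1},\ \xi_{k+1}(i_k),\ \text{and }\xi_k(j)\text{ for }j\ne i_{k-1},i_k .
\]
Assign to it the equations \eqref{eq:resc} with index $k$, except that each equation \eqref{eq:tail} goes with the unknown on its left side. Merge blocks $0$ and $1$ into $U_1$, and pad the blocks with zeros to a common length. The equations of block $k$ involve only blocks within distance two and symbols within distance three.

First set $\vt=\tau=0$. Then no block depends on a later one, $\nu_k=1$, and $\alpha_k=1-\|z_k\|^2$. For $k\ge2$, inserting \eqref{eq:tail} into \eqref{eq:o1} gives $\hat g_k(r_k^{-1}-r_k)=0$. We take $r_k=1$. Then \eqref{eq:o0} gives $\hat g_k=z_k^{\T}z_{k+1}$, and \eqref{eq:low} determines $\hat g_k>0$ and $z_{k+1}$ as in \eqref{eq:planar}. The other unknowns are explicit. The Jacobian with respect to $U_k$ is nonsingular. Indeed, if dots denote a null vector of it, the same eliminations give $\hat g_k\dot r_k=0$ and then $2\hat g_k\dot{\hat g}_k=0$, and all other components vanish in turn.

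In the first block, the coincidence $i_0=i_2$ changes \eqref{eq:o0} and \eqref{eq:o1} into
\[
z_0^{\T}z_1=r_0\hat g_0=r_0^{-1}(\hat g_0+\hat g_1),\qquad
z_1^{\T}z_2=r_1^{-1}\hat g_1=r_1(\hat g_0+\hat g_1).
\]
Equation \eqref{eq:low} at $k=0$ gives $\hat g_0^2=1/45$ and $z_1=r_0(2,-1)^{\T}/\sqrt{15}$. Multiplying \eqref{eq:low} at $k=1$ by $z_1^{\T}$ gives
\[
\tfrac1{45}r_0^4=\tfrac13r_0^2-\bigl(\tfrac19+\tfrac2{25}\bigr)r_0^4 .
\]
We obtain successively
\[
r_0=\tfrac54,\qquad \hat g_1=\tfrac9{16}\hat g_0,\qquad r_1=\tfrac35,\qquad s_2=\tfrac9{80},\qquad z_2=(0,-\sqrt3/4)^{\T}.
\]
Each root taken is simple, so this Jacobian is nonsingular too. Also $z_0^{\T}D^{-1}z_1>0$ and $z_1^{\T}D^{-1}z_2>0$. The triple $(r_1z_1,z_2,s_2)$ has
\[
g=\hat g_1,\qquad g^2=\frac9{1280},\qquad N=\frac1{80}\begin{bmatrix}59&6\\6&44\end{bmatrix},\qquad \Pi=g^2\det N=\frac9{3200}.
\]
It lies in $\cX$, and from there the solution follows \eqref{eq:planar}.

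Now allow $\vt>0$ and $\tau\ge0$. The blocks just described form a compact set when the triples range over $\cX$, with $\nu=1$, $0\le b\le2$ and $0\le f\le1$. Let the two earlier blocks lie in a small neighborhood of such data, and let the two later blocks lie in a fixed large ball. The implicit function theorem solves the equations of block $k$ as
\[
U_k=\Phi_k^0(U_{k-2},U_{k-1})+\Phi_k^1(U_{k-2},U_{k-1};U_{k+1},U_{k+2}),\qquad \|\Phi_k^1\|_{C^1}=O(\vt).
\]
Multiply both terms by fixed smooth cutoffs. Lemma~\ref{lem:future} then applies with $\epsilon=O(\vt)$, so the modified system has a solution for every itinerary. All its blocks lie in the large ball. It satisfies the true equations of block $k$ whenever the two earlier blocks are close enough to the compact set.

\medskip\noindent\emph{Step 3: consequences of the balance law.}
Consider any such solution. Let $\Pi_k,\Gamma_k,\bar\mu_k,\dots$ be the functions of Appendix~\ref{sec:planar} at $Z_k=(z_k,z_{k+1},s_k)$; this agrees with \eqref{eq:KE}. Call $k\ge2$ \emph{regular} if $\Pi_j\ge2\Pi_*$ and $b_j\le1$ for $2\le j\le k$. We claim that at regular times
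\begin{equation}\label{eq:near}
\operatorname{dist}(Z_k,\cX)=o(1),\qquad |\nu_k-1|\le\kappa^{-4}.
\end{equation}
For $k\le10$ this follows from Step~2. Suppose it holds before time $k$. Since $\cX$ is invariant, $Z_k$ is near $\cX$ and the true equations hold through block $k+4$. We derive estimates that close this induction and are also used later.

We first dispose of $\tau$. Since $t_j=O(1/s_j)=O(\kappa)$ and $f_j=\delta_j(1+t_j/\nu_j)$, we have $\sum_{j\le k+1}f_j=O(\kappa)$. All quantities in \eqref{eq:sys} are bounded in terms of $\kappa$. So the calculation in Lemma~\ref{lem:bal} holds at step $j$ with errors at most $C(\kappa)\tau f_j$, and the same bound holds for $\nu_{j+1}-\nu_j$. For small $\tau$, these errors summed over all steps are below $\kappa^{-4}$. This proves the second part of \eqref{eq:near}. These errors are absorbed by the error terms below, and we omit them.

Next, $\hat s_k=s_k(1+O(\vt))$ and $r_k=1+O(\vt)$. Drop the index $k$, write $z'=z_{k+1}$, and put $\Omega=\Omega_k^{12}$, so that $s\Omega=r^{-1}\hat g\,z\wedge z'$. Substituting into the definition of $I_k$ gives
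\begin{equation}\label{eq:Ilow}
sI(1)=s\Omega^2+J_1+O(\vt),\qquad sI(2)=-s\Omega^2+J_2+O(\vt),
\end{equation}
where $J_i=g^2(z(i)^2+z'(i)^2)-g(1-s\mu_i)z(i)z'(i)$. Since $J_1+J_2=-\Pi$,
\begin{equation}\label{eq:K}
s_kK_k=\Pi_k+O(\vt).
\end{equation}

Let $j\in\mathcal J$ with $j\ne i_k$, and suppose first that $j\notin\{i_{k+1},i_{k+2}\}$. By \eqref{eq:tail}, $\zeta_k(j)=O(\vt_k)$ and $\zeta_{k+1}(j)=O(\vt\vt_k)$. Hence $\Omega_k^{jl}=O(\kappa\vt_k)$ and $h_k(j)=O(\kappa\vt\vt_k^2)$, which gives $I_k(j)=O(\vt/s_k)$. Otherwise $j\notin\{i_{k-1},i_{k-2}\}$, and the expression for $I_k(j)$ through $\Omega_{k-1},h_{k-1}$ gives the same bound. The two sum rules in \eqref{eq:bal} now yield
\begin{equation}\label{eq:v}
v_k:=\kappa E_k/K_k=1/l_{i_k}+O(\vt).
\end{equation}
In particular $sE=O(\vt)$, so \eqref{eq:Ilow} gives
\begin{equation}\label{eq:Om}
s\Omega^2=-2J_1-J_2+O(\vt).
\end{equation}
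Expanding the determinant shows that $g^2(z\wedge z')^2+s(2J_1+J_2)=g^2\det N-\Pi$. Thus $g^2\det N-\Pi=O(\vt)$, with a constant independent of $k$. The other conditions defining $\cX$ hold at $Z_k$. Compactness gives the first part of \eqref{eq:near}, and the induction is complete.

Finally, the increments in \eqref{eq:bal} give
\begin{equation}\label{eq:slow}
K_{k+1}-K_k=\bar\mu_k(E_{k+1}-E_k),\qquad
E_{k+1}-E_k=-\beta_kg_k(\hat s_{k+1}-\hat s_k).
\end{equation}
The first relation implies $E_{k+1}-E_k=K_k(v_{k+1}-v_k)/(\kappa-\bar\mu_kv_{k+1})$. Together with \eqref{eq:K} we obtain
\begin{equation}\label{eq:drift}
\log\frac{\hat s_{k+1}K_{k+1}}{\hat s_kK_k}=\vt_k\bigl[\Gamma_k(v_{k+1}-v_k)+O(\vt)\bigr].
\end{equation}

\medskip\noindent\emph{Step 4: choosing the itinerary.}
Let $\phi_k$ be the polar angle of $z_k$. Let $\chi$ be the continuous function that equals $1$ below $\Pi_*/2$, equals $-1$ above $\Pi_*$, and is linear in between. The target for $v_k$ is
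\begin{equation}\label{eq:target}
v_k^*=\bar v_k-a(\Gamma_k-\Gamma_{k-1}),\qquad
\bar v_k=\begin{cases}3&\text{in phase one},\\ 3-\varsigma\chi(\Pi_kb_k)\sin2\phi_k&\text{in phase two}.\end{cases}
\end{equation}
The phases and the sign $\varsigma=\pm1$ are defined next. For small $a$, the target lies in $[1,5]$ near $\cX$.

Fix $i_0,\dots,i_9$. Given $i_0,\dots,i_{k-1}$, extend them to any itinerary and take a solution from Step~2, which we call provisional. Phase two begins at the first $k$ for which the provisional $s_k$ is at most $s_*$. The sign $\varsigma$ is that of the provisional $z_k\wedge z_{k+1}$ at that time. Evaluate \eqref{eq:target} on the provisional solution. At least five of the numbers $1/l_j$ lie within $6\eta$ of this value, so we can choose $i_k$ among them, different from the preceding four symbols. If the value is undefined or outside $[1,5]$, choose any allowed symbol.

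This defines an itinerary, and we fix a solution for it. Let $k$ be regular. By Lemma~\ref{lem:future}, the provisional solution used at time $k$ agrees with the fixed one to $O(\vt)$ through block $k-4$. The variables $z,s,b$ then agree to $O(\vt)$ through block $k$, because their leading equations do not involve the symbols. By \eqref{eq:v},
\begin{equation}\label{eq:track}
|v_k-v_k^*|\le7\eta\qquad\text{for regular }k\ge10,
\end{equation}
where $v_k^*$ is now evaluated on the fixed solution. Define
\[
\mathcal L_k=\log(\hat s_kK_k)-\vt_k\Gamma_{k-1}(v_k-\bar v_k)=\log\Pi_k+o(1).
\]
By \eqref{eq:drift} and \eqref{eq:track},
\begin{equation}\label{eq:L}
\mathcal L_{k+1}-\mathcal L_k=\vt_k\bigl[a(\Gamma_k-\Gamma_{k-1})^2+O(\eta+|\bar v_{k+1}-\bar v_k|)\bigr].
\end{equation}
One step changes $\Pi_k$ and $b_k$ by $o(1)$. To show that all times are regular, it therefore suffices to prove, at regular times, that
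\begin{equation}\label{eq:margin}
\Pi_k\ge\tfrac9{3200}-o(1),\qquad b_k\le\tfrac12+o(1).
\end{equation}

\medskip\noindent\emph{Step 5: phase one.}
Here $s_k\ge s_*-o(1)$, so $b_k=1/(\vt\kappa s_k)$ is small for large $\kappa_0$. Apply Lemma~\ref{lem:var} to $\{Z\in\cX:s\ge s_*/2\}$. By \eqref{eq:near}, any $T$ consecutive steps lie within $o(1)$ of an orbit of \eqref{eq:planar}, and $\vt_k$ changes by a factor $1+o(1)$ during them. For small $\eta$, \eqref{eq:L} shows that $\mathcal L$ gains at least $ac/(2\kappa)$ in those steps. This proves \eqref{eq:margin} in phase one. Since $\mathcal L$ is bounded above, phase one ends at a finite time $k_1$, and $s_{k_1}=s_*+o(1)$.

\medskip\noindent\emph{Step 6: phase two.}
We add the bound $s_k\le s_*/\Pi_*$ to the induction hypothesis. By \eqref{eq:Om}, $(z\wedge z')^2=O(s)$. Hence $J_i=-\Pi z(i)^2/\|z\|^2+O(\sqrt s)$, and \eqref{eq:Om} gives $\Pi_*\le s\Omega^2\le3$. On the other hand,
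\[
\Omega_k^{12}-\Omega_{k-1}^{12}=(P_k(2)-P_k(1))z_k(1)z_k(2)=O(1).
\]
For small $s_*$, the sign of $\Omega_k^{12}$ is therefore constant. It equals $\varsigma$, because $|z_{k_1}\wedge z_{k_1+1}|\asymp\sqrt{s_*}$ exceeds the error of the provisional solution. Since $g_k>0$, we can lift the angles so that
\begin{equation}\label{eq:rot}
\varsigma(\phi_{k+1}-\phi_k)\asymp\sqrt{s_k}.
\end{equation}

It follows that $\bar v_{k+1}-\bar v_k=O(\sqrt{s_*})$. Apply Lemma~\ref{lem:var} to $\{Z\in\cX:\Pi\le1/30\}$; its constants $T,c$ are now absolute. For small $s_*$ and $\eta$, \eqref{eq:L} shows that $\mathcal L$ increases over any $T$ steps that start with $\Pi_k\le1/40$. Over any other $T$ steps, $\Pi$ stays above $1/40-o(1)$. The change of phase alters $\mathcal L$ only once, by $o(1)$. This proves the first bound in \eqref{eq:margin}.

It remains to follow $K_k$. The definition of $\bar\mu$ gives
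\[
\bar\mu_k-\bar\mu_{k-1}=\psi_k\sin2\phi_k,\qquad
\psi_k=\tfrac12\bigl[\tan(\phi_{k+1}-\phi_k)+\tan(\phi_k-\phi_{k-1})\bigr].
\]
By \eqref{eq:slow}, $\tilde K_k=K_k-\bar\mu_kE_k$ satisfies $\tilde K_k-\tilde K_{k-1}=-(\bar\mu_k-\bar\mu_{k-1})K_kv_k/\kappa$. Put
\[
\mathcal K_k=\kappa\log\tilde K_k+3\bar\mu_k=\kappa\log K_k+O(1).
\]
Then \eqref{eq:target} and \eqref{eq:track} give
\[
\mathcal K_k-\mathcal K_{k-1}=|\psi_k|\bigl[\chi(\Pi_kb_k)\sin^22\phi_k+O(a+\eta)\bigr].
\]
Divide time into half-turns of $z_k$. By \eqref{eq:rot} and $s_k\ge1/\kappa$, each is finite. Over a half-turn,
\[
\sum|\psi_k|=\pi+O(\sqrt{s_*}),\qquad \sum|\psi_k|\sin^22\phi_k=\pi/2+O(\sqrt{s_*}).
\]
So $\mathcal K$ gains at least $1$ over a half-turn on which $\chi=1$, and loses at least $1$ over a half-turn on which $\chi=-1$. Within any half-turn, $K_k$ changes by a factor $1+O(1/\kappa)$.

By \eqref{eq:K}, $\Pi_kb_k=(1+o(1))K_k/(\vt\kappa)$. This is far below $\Pi_*/2$ at time $k_1$. We draw three conclusions.
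\begin{enumerate}
\item We have $K_k\ge(1-o(1))K_{k_1}$. Hence $s_k\le(1+o(1))s_*/(2\Pi_*)$, which maintains the added hypothesis.
\item We have $\Pi_kb_k\le(1+o(1))\Pi_*$. This gives the second bound in \eqref{eq:margin}.
\item For all large $k$ we have $\Pi_kb_k\ge\Pi_*/3$, and so $b_k\ge\Pi_*/4$.
\end{enumerate}
Thus every time is regular, and we have a true solution of \eqref{eq:sys}. By Lemma~\ref{lem:inv} and \eqref{eq:near}, $s_kt_k$ is bounded below by an absolute constant $c_1>0$. For all large $k$,
\[
t_k\ge c_1\vt\kappa b_k\ge c_1\vt\Pi_*\kappa/4 .
\]
By \eqref{eq:f}, $f_{k+1}\ge(1-c_0/\kappa)f_k>0$ with $c_0=8/(c_1\vt\Pi_*)$. Lemma~\ref{lem:crit} gives the required $e_0$, and $x_0=u_1+\sqrt\tau e_0$ tends to $u_1$ as $\tau\to0$.
\end{proof}

\end{document}
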